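\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\DG}{\mathsf{DG}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\eps}{\varepsilon}

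\title{On the Min-Max Langevin Algorithm Without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-particle min-max Langevin algorithm for entropy-regularized zero-sum games over probability distributions on $\R^d$. Cai, Mitra, Wang, and Wibisono proved that it converges exponentially fast, up to a bias, when the interaction function is smooth and strongly convex-strongly concave. We remove the strong convexity assumption. It is enough that the equilibrium satisfies a Talagrand inequality whose constant exceeds the amount of non-convexity of the interaction function. The coupling between the players and the initial distance to equilibrium can be arbitrarily large. Our bias is also smaller: for KL error $\eps$ and condition number $\kappa$, the iteration complexity drops from $\tilde O(\kappa^4 d/\eps)$ to $\tilde O(\kappa^2+\kappa\sqrt{d/\eps})$, and the number of particles from $O(\kappa^4d/\eps)$ to $O(\kappa^2d/\eps)$. These bounds hold for a random iterate in general, and for the last iterate in the strongly convex-strongly concave case. In that case we prove a lower bound on the number of iterations which matches up to a constant factor. Finally, for convex-concave interaction functions we prove a polynomial rate assuming only that the equilibrium exists.
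\end{abstract}

\section{Introduction}

Adversarial training, robust optimization, and generative modeling all lead to zero-sum games with continuous actions. When the players randomize and are rewarded for entropy, a game with payoff $V\colon\R^d\times\R^d\to\R$ becomes
\begin{equation}\label{Eq:Game}
\min_{\rho^X}\max_{\rho^Y}\ \mathcal F_\tau(\rho^X,\rho^Y),\qquad
\mathcal F_\tau(\rho^X,\rho^Y):=\E_{\rho^X\otimes\rho^Y}[V]-\tau H(\rho^X)+\tau H(\rho^Y),
\end{equation}
where $H$ is the entropy and $\tau>0$. Its solution is the continuous version of the quantal response equilibrium of \citet{MP95}. The simplest method for computing it represents each player by $N$ particles, which take simultaneous noisy gradient steps against the particles of the opponent. This is the \emph{min-max Langevin algorithm}.

\citet{CMWW25} analyze this algorithm when $V$ is $L$-smooth, $\alpha$-strongly convex in $x$, and $\alpha$-strongly concave in $y$. Let $\kappa=L/\alpha$ and let $\eta\le\alpha/(64L^2)$ be the step size. They show that the joint law of the particles approaches the tensorized equilibrium exponentially fast in KL divergence, up to a bias
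\begin{equation}\label{Eq:OldBias}
O\big(\kappa^4d+\kappa^3\,\eta L\,dN\big).
\end{equation}
Hence the average particle reaches KL error $\eps$ in $\tilde O(\kappa^4d/\eps)$ iterations. Their proof rests on the contraction of the drift, and they ask whether strong convexity can be replaced by weak convexity, local non-convexity, or isoperimetry of the equilibrium. In those settings the drift does not contract, and the noiseless dynamics can cycle. We therefore ask:
\begin{center}\itshape
Does the min-max Langevin algorithm converge without strong convexity?\\ How many iterations does it really need?
\end{center}

\paragraph{Related work}
The mean-field dynamics was studied by \citet{DJMRB20}, and its convergence was posed as an open problem by \citet{WC24}. \citet{CHMR24} prove exponential convergence under strong convexity. For general payoffs, \citet{MPV26} construct oscillating solutions, so a global result needs some hypothesis. Local convergence is proved by \citet{WC26}, under a Poincar\'e inequality for the equilibrium, and by \citet{SSMC26}, on the torus. The latter work also treats the continuous-time particle system, started near equilibrium, for times exponential in $N$. Other global guarantees modify the method by using two timescales, averaged gradients, or an inner sampling loop \citep{Lu23,KYOYS24,DDFLZ23}. We keep the algorithm unchanged.

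For a single player, \citet{MFWB22} obtain a KL discretization error of order $\eta^2$ when the Hessian is Lipschitz. \citet{PW26} obtain the sharp Wasserstein bias, of order $\eta$, for strongly log-concave targets with only a Lipschitz gradient. Their proof uses reversibility and contraction, and our particle system has neither. For marginals of continuous-time particle systems, \citet{AL26} prove uniform-in-time KL bounds of order $N^{-2}$ under strong monotonicity and a small interaction. We bound the joint law, with neither condition.

\subsection{Problem Setting}

We consider the same processes as \citet{CMWW25}. All Brownian motions $B$ and standard Gaussian vectors $\zeta$ below are independent.

\paragraph{(1) The dynamics:} The \emph{finite-particle dynamics} is, for $i\in[N]$,
\begin{equation}\label{Eq:Dyn}
\begin{aligned}
dX^i_t&=-\tfrac1N\textstyle\sum_{j}\nabla_xV(X^i_t,Y^j_t)\,dt+\sqrt{2\tau}\,dB^{X,i}_t,\\
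dY^i_t&=\tfrac1N\textstyle\sum_{j}\nabla_yV(X^j_t,Y^i_t)\,dt+\sqrt{2\tau}\,dB^{Y,i}_t.
\end{aligned}
\end{equation}
The \emph{mean-field dynamics} has one particle per player, and replaces each empirical average by the expectation over the current law of the opponent.

\begin{framed}\noindent
\textbf{Main Result 1:} Suppose $V$ is smooth and convex-concave up to a curvature defect $\beta\ge0$, and the equilibrium satisfies a Talagrand inequality with constant $\lambda/\tau$, where $\lambda>\beta$. Then both dynamics converge exponentially fast, and the finite-particle dynamics has a bias independent of $N$; see Theorem~\ref{Thm:Dyn}.
\end{framed}

\paragraph{(2) The algorithm:} With step size $\eta>0$, the \emph{finite-particle algorithm} is
\begin{equation}\label{Eq:Alg}
\begin{aligned}
x^i_{k+1}&=x^i_k-\tfrac\eta N\textstyle\sum_{j}\nabla_xV(x^i_k,y^j_k)+\sqrt{2\tau\eta}\,\zeta^{x,i}_k,\\
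y^i_{k+1}&=y^i_k+\tfrac\eta N\textstyle\sum_{j}\nabla_yV(x^j_k,y^i_k)+\sqrt{2\tau\eta}\,\zeta^{y,i}_k.
\end{aligned}
\end{equation}
We write $\rho_k$ for the joint law of all particles at iteration $k$. The \emph{average particle} is $(x^i_k,y^i_k)$ for a uniformly random index $i$, and its law is $\rho_k^\avg$.

\begin{framed}\noindent
\textbf{Main Result 2:} Under the same assumptions, and with $\kappa=L/\lambda$, the algorithm converges exponentially fast with bias $O(\kappa^2d+\eta^2L^2dN)$ in place of~\eqref{Eq:OldBias}. Without strong convexity, our bound for the last iterate loses a factor $\kappa$ and a logarithm; see Theorem~\ref{Thm:Alg}. The resulting iteration complexity is $\tilde O(\kappa^2+\kappa\sqrt{d/\eps})$, and it is tight for the last iterate on strongly convex-strongly concave games; see Corollary~\ref{Cor:Complexity} and Theorem~\ref{Thm:Lower}.
\end{framed}

\begin{framed}\noindent
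\textbf{Main Result 3:} For every smooth convex-concave $V$ whose regularized game has an equilibrium, the algorithm with enough particles reaches KL error $O(1/\sqrt k)$ in $k$ iterations; see Theorem~\ref{Thm:Weak}.
\end{framed}

\paragraph{Organization:} Section~\ref{Sec:Prelim} contains the definitions and assumptions, and Section~\ref{Sec:Eq} relates KL divergence to the duality gap. Sections~\ref{Sec:Dyn} and~\ref{Sec:Alg} state the guarantees in continuous and discrete time. Section~\ref{Sec:Disc} lists what remains open. The proofs are in the appendix.

\section{Preliminaries}\label{Sec:Prelim}

\subsection{Notation and Definitions}

We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p=(\E|Z|^p)^{1/p}$. The set $\cP(\R^d)$ consists of the distributions with a density and a finite second moment. The entropy is $H(\rho)=-\E_\rho\log\rho$, and $W_2$ is the Wasserstein distance. The KL divergence and relative Fisher information are
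\[
\KL(\rho\,\|\,\nu)=\E_\rho\log\frac\rho\nu,\qquad \FI(\rho\,\|\,\nu)=\E_\rho\Big|\nabla\log\frac\rho\nu\Big|^2.
\]
A distribution $\nu$ satisfies the \emph{$a$-Talagrand inequality} ($a$-TI) if $\KL(\rho\,\|\,\nu)\ge\frac a2W_2(\rho,\nu)^2$ for all $\rho$. It satisfies the \emph{$a$-Poincar\'e inequality} ($a$-PI) if $a\,\mathsf{Var}_\nu(g)\le\E_\nu|\nabla g|^2$ for all smooth $g$.

We use the following standard facts \citep{OV00,BGL14}. An $a$-strongly log-concave distribution satisfies the log-Sobolev inequality $\FI\ge2a\,\KL$, which implies $a$-TI, which implies $a$-PI. Each of these inequalities is preserved under products. If $g$ is $\ell$-Lipschitz and $\E_\nu g=0$, then $a$-TI gives $\log\E_\nu e^g\le\ell^2/(2a)$, and $a$-PI gives that $g$ has sub-exponential norm $O(\ell/\sqrt a)$. Every log-concave distribution satisfies $a$-PI for some $a>0$ \citep{Bob99}.

\subsection{Assumptions}

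An \emph{equilibrium} is a saddle point of~\eqref{Eq:Game} in $\cP(\R^d)\times\cP(\R^d)$. Equivalently, it is a pair with $\bar\nu^X\propto e^{-U^X/\tau}$ and $\bar\nu^Y\propto e^{-U^Y/\tau}$, where
\[
U^X(x)=\E_{\bar\nu^Y}[V(x,Y)],\qquad U^Y(y)=-\E_{\bar\nu^X}[V(X,y)].
\]
We write $\bar\nu=\bar\nu^X\otimes\bar\nu^Y$ and $\pi=(\bar\nu^X)^{\otimes N}\otimes(\bar\nu^Y)^{\otimes N}$. By reordering coordinates we identify $\pi$ with $\bar\nu^{\otimes N}$.

\begin{assumption}\label{As:Smooth}
The game~\eqref{Eq:Game} has an equilibrium, $V$ is twice continuously differentiable, and for some $L>0$ and $\beta\ge0$, at every point,
\[
\|\nabla^2V\|_\op\le L,\qquad\nabla^2_{xx}V\succeq-\beta I,\qquad\nabla^2_{yy}V\preceq\beta I.
\]
\end{assumption}

\begin{assumption}\label{As:TI}
The distributions $\bar\nu^X$ and $\bar\nu^Y$ satisfy $(\lambda/\tau)$-TI for some $\lambda>\beta$.
\end{assumption}

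We set $\kappa=L/\lambda$, which is always at least $1$. \textbf{Throughout, $c$ and $C$, with or without subscripts, denote positive constants that depend only on the ratio $\beta/\lambda$.} They are absolute constants when $\beta=0$.

The setting of \citet{CMWW25} is a special case with $\beta=0$ and $\lambda=\alpha$, since they show that the equilibrium exists and is $(\alpha/\tau)$-strongly log-concave. For an example outside that setting, take $a\ge1$, any matrix $A$, and
\[
V(x,y)=\sum_{l=1}^df(x_l)+\langle x,Ay\rangle-\sum_{l=1}^df(y_l),\qquad f(u)=\frac{u^2}2+a\cos u.
\]
Since $f$ is even, the product of the densities proportional to $e^{-f/\tau}$ is an equilibrium. We have $\beta=a-1$, and the Holley--Stroock perturbation principle gives $\lambda=e^{-2a/\tau}$. So both assumptions hold at every temperature when $a=1$. They also hold for the double wells $1<a<2$ whenever $e^{-2a/\tau}>a-1$. Neither condition involves $A$ or $d$.

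\section{Properties of the Equilibrium Distribution and Duality Gap}\label{Sec:Eq}

The duality gap is $\DG(\rho^X,\rho^Y)=\max\mathcal F_\tau(\rho^X,\cdot)-\min\mathcal F_\tau(\cdot,\rho^Y)$. The next lemma converts our KL guarantees under Assumption~\ref{As:TI} into guarantees on the duality gap. Its proof is in Section~\ref{Sec:DGProof}.

\begin{lemma}\label{Lem:DG}
Under Assumptions~\ref{As:Smooth} and~\ref{As:TI}, if $\rho$ has marginals $\rho^X,\rho^Y$ and $\KL(\rho\,\|\,\bar\nu)<\infty$, then
\[
\DG(\rho^X,\rho^Y)\le\tau(1+\kappa^2)\,\KL(\rho\,\|\,\bar\nu).
\]
\end{lemma}

KL divergence is convex, and it is superadditive when the second argument is a product. As in \citet{CMWW25}, bounds on the joint law therefore pass to the average particle:
\begin{equation}\label{Eq:Avg}
\KL(\rho_k^\avg\,\|\,\bar\nu)\le\tfrac1N\KL(\rho_k\,\|\,\pi).
\end{equation}

\section{Analysis of the Min-Max Langevin Dynamics}\label{Sec:Dyn}

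The following guarantees are global and uniform in time. We derive them in Section~\ref{Sec:DynProof} as limits of the discrete-time bounds.

\begin{theorem}\label{Thm:Dyn}
Suppose Assumptions~\ref{As:Smooth} and~\ref{As:TI} hold. For all $N\ge1$ and $t\ge0$, the joint law $\mu_t$ of the finite-particle dynamics~\eqref{Eq:Dyn} satisfies
\[
\KL(\mu_t\,\|\,\pi)\le C\kappa\,e^{-(\lambda-\beta)t/8}\,\KL(\mu_0\,\|\,\pi)+C\kappa^3d.
\]
The law $\bar\mu_t$ of the mean-field dynamics, started from $\bar\mu_0=\bar\mu_0^X\otimes\bar\mu_0^Y$, satisfies
\[
\KL(\bar\mu_t\,\|\,\bar\nu)\le C\kappa\,e^{-(\lambda-\beta)t/8}\,\KL(\bar\mu_0\,\|\,\bar\nu).
\]
\end{theorem}

\section{Analysis of the Discrete-Time Finite-Particle Algorithm}\label{Sec:Alg}

\subsection{Biased Convergence to the Equilibrium Distribution}

This is our main theorem. Its proof is in Section~\ref{Sec:AlgProof}.

\begin{theorem}\label{Thm:Alg}
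Suppose Assumptions~\ref{As:Smooth} and~\ref{As:TI} hold. Run the algorithm~\eqref{Eq:Alg} with $N\ge1$ particles and step size $0<\eta\le c\lambda/L^2$, from any $\rho_0$ with $\KL(\rho_0\,\|\,\pi)<\infty$. Define
\[
\cB=\kappa^2d+\eta^2L^2dN,\qquad\cE_k=e^{-(\lambda-\beta)\eta k/8}\,\KL(\rho_0\,\|\,\pi)+\cB.
\]
Then for all integers $k,m\ge1$:
\begin{enumerate}
\item Convergence in Wasserstein distance:
\[W_2(\rho_k,\pi)^2\le\frac{C\tau}\lambda\,\cE_k.\]
\item Convergence in KL divergence, averaged over a window:
\[\frac1m\sum_{j=k+1}^{k+m}\KL(\rho_j\,\|\,\pi)\le C\Big(1+\frac1{\lambda\eta m}\Big)\cE_k.\]
\item Convergence in KL divergence of the last iterate:
\[\KL(\rho_k\,\|\,\pi)\le C\kappa\,\cE_k+C\eta^2L^2dN\log\frac1{\eta L}.\]
\item If $V$ is $\lambda$-strongly convex in $x$ and $\lambda$-strongly concave in $y$, then also
\[\KL(\rho_k\,\|\,\pi)\le\frac C{\lambda\eta}\,e^{-\lambda\eta k/2}\,\cE_0+C\cB.\]
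\end{enumerate}
\end{theorem}

Up to numerical constants, which we have not optimized, the bias in each of parts (2)--(4) improves both terms of~\eqref{Eq:OldBias}.

The proof replaces contraction by an evolution variational inequality (EVI), which says that $W_2(\cdot,\pi)^2$ decreases at a rate given by the KL divergence. EVIs were used for Langevin sampling by \citet{Ber18} and \citet{DMM19}, and for the mean-field game by \citet{SSMC26}. Two error terms have to be controlled.

The first comes from the particles. Without a contractive drift, we must compare the empirical and the true payoff at points that depend on the sample itself. We do this uniformly over $\R^d$, at a total cost independent of $N$ (Lemma~\ref{Lem:Interaction}). The second comes from the time step. We show that its leading part acts as a perturbation of size $\eta L$ of the diffusion matrix, which costs only $O(\eta^2L^2)$ per coordinate in the EVI (Lemma~\ref{Lem:EVI}).

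\subsection{Iteration Complexity of the Average Particle}

Theorem~\ref{Thm:Alg} gives the following complexity bounds, proved in Section~\ref{Sec:ComplexityProof}.

\begin{corollary}\label{Cor:Complexity}
Suppose Assumptions~\ref{As:Smooth} and~\ref{As:TI} hold, and let $0<\eps\le d$. Run the algorithm~\eqref{Eq:Alg} from $\rho_0=\gamma^{\otimes N}$ with
\[
\eta=\frac{c_1}L\min\Big\{\frac1\kappa,\sqrt{\frac\eps d}\Big\},\qquad N\ge\frac{C_1\kappa^2d}\eps,
\]
and let $\cT=\kappa^2+\kappa\sqrt{d/\eps}$.
\begin{enumerate}
\item If $k\ge C\cT\log(2+\KL(\gamma\,\|\,\bar\nu)/\eps)$, then the average particle at a uniformly random iteration in $\{k+1,\dots,2k\}$ has KL divergence at most $\eps$ from $\bar\nu$.
\item Suppose $V$ is $\lambda$-strongly convex-strongly concave with saddle point $z^*$. Let $\gamma=\N(z_0,\frac\tau LI)$ with $|z_0-z^*|^2\le\tau\kappa^2d/\lambda$. Then $\KL(\rho_k^\avg\,\|\,\bar\nu)\le\eps$ for all $k\ge C\cT\log(2\kappa d/\eps)$.
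\end{enumerate}
\end{corollary}

Part (2) has the same initialization, output, and error criterion as the $\tilde O(\kappa^4d/\eps)$ bound of \citet{CMWW25}. It is tight, including the logarithm, even if $\eta$ and $N$ are tuned to the game. We prove this in Section~\ref{Sec:LowerProof}.

\begin{theorem}\label{Thm:Lower}
Let $d\ge2$, $\tau>0$, and $\kappa=L/\lambda\ge3$. There are a quadratic $V$ and a distribution $\gamma$ as in Corollary~\ref{Cor:Complexity}(2) with the following property. For all $\eta>0$, $N\ge1$, and $0<\eps\le d$, if $\KL(\rho_k^\avg\,\|\,\bar\nu)\le\eps$, then
\[
k\ge\frac1{44}\Big(\kappa^2+\kappa\sqrt{\frac d\eps}\Big)\log\frac{\kappa^2d}{2\eps}.
\]
\end{theorem}

\subsection{Convergence for General Convex-Concave Games}

When $\beta=0$ the equilibrium is log-concave, so it satisfies a Poincar\'e inequality automatically. In the next theorem the Poincar\'e constant affects only the number of particles. The proof is in Section~\ref{Sec:WeakProof}.

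\begin{theorem}\label{Thm:Weak}
Suppose Assumption~\ref{As:Smooth} holds with $\beta=0$. Let $\lambda>0$ be such that $\bar\nu^X$ and $\bar\nu^Y$ satisfy $(\lambda/\tau)$-PI. Given $k\ge1$, run the algorithm~\eqref{Eq:Alg} from $\gamma^{\otimes N}$ with $\eta=c_2/(L\sqrt k)$ and $N\ge\max\{d,kL/\lambda\}$. Then
\[
\KL\Big(\frac1k\sum_{j=1}^k\rho_j^\avg\,\Big\|\,\bar\nu\Big)\le\frac C{\sqrt k}\Big(d+\frac L\tau W_2(\gamma,\bar\nu)^2\Big)+\frac Ck\,\KL(\gamma\,\|\,\bar\nu).
\]
\end{theorem}

\section{Discussion}\label{Sec:Disc}

We have shown that the min-max Langevin algorithm converges globally without a contractive drift, and we have determined its iteration complexity on strongly convex-strongly concave games. Several questions remain. Our lower bound concerns this algorithm with a constant step size, and does not apply to other methods. We do not claim that the number of particles is optimal, since~\eqref{Eq:Avg} can be lossy. We also do not know whether the extra factor $\kappa$ in Theorem~\ref{Thm:Alg}(3) is necessary, or how far the condition $\beta<\lambda$ can be relaxed.

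\appendix

\section{Technical Lemmas for the Finite-Particle Analysis}

Replacing $z$ by $z/\sqrt\tau$ and $V$ by $V(\sqrt\tau\,\cdot)/\tau$ leaves $L,\beta,\lambda,\eta$ and KL divergence unchanged, and divides $W_2^2$ and $\DG$ by $\tau$. \textbf{We therefore take $\tau=1$ in all proofs.}

The lemmas in this section and Lemma~\ref{Lem:Rec} hold under Assumption~\ref{As:Smooth} in each of two cases:
\begin{itemize}
\item[(T)] Assumption~\ref{As:TI} holds.
\item[(P)] $\beta=0$, $N\ge d$, and $\bar\nu^X,\bar\nu^Y$ satisfy $\lambda$-PI.
\end{itemize}
We write $\omega=1-\beta/\lambda\in(0,1]$ and $D=2dN$.

\subsection{Properties of the Vector Fields}

For $\bz=(\bx,\by)\in\R^D$ define
\begin{gather*}
\bV(\bx,\by)=\frac1N\sum_{i,j}V(x^i,y^j),\qquad U(\bz)=\sum_i\big(U^X(x^i)+U^Y(y^i)\big),\\
F=(\nabla_\bx\bV,-\nabla_\by\bV),\qquad\Xi=F-\nabla U.
\end{gather*}
Then $\pi\propto e^{-U}$, and the algorithm reads $\bz_{k+1}=\bz_k-\eta F(\bz_k)+\sqrt{2\eta}\,\zeta_k$.

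The Hessian form of $\bV$ in a direction $(\mathbf u,\mathbf v)$ is at most $\frac LN\sum_{i,j}(|u^i|^2+|v^j|^2)=L|(\mathbf u,\mathbf v)|^2$ in absolute value. So the Jacobian $J=\nabla F$ satisfies $\|J\|_\op\le L$. Also $U\in C^2$ and $\|\nabla^2U\|_\op\le L$.

Let $\bar Z\sim\pi$. Integration by parts gives $\|\nabla U(\bar Z)\|_2^2=\E\Delta U(\bar Z)\le LD$. Together with $\lambda$-PI, it also gives $D=\E\langle\nabla U(\bar Z),\bar Z-\E\bar Z\rangle\le\sqrt{LD}\sqrt{D/\lambda}$, so $\lambda\le L$.

Given $\bar x^i$, the $x^i$-block of $\Xi(\bar Z)$ is an average of $N$ independent centered vectors. Each has second moment at most $L^2\E|\bar y^1-\E\bar y^1|^2\le L^2d/\lambda$. The $y$-blocks are symmetric, so $\|\Xi(\bar Z)\|_2^2\le2L^2d/\lambda$; this computation is from \citet{CMWW25}. Using an optimal coupling, any $Z\sim\rho$ therefore satisfies
\begin{equation}\label{Eq:Fields}
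\|\Xi(Z)\|_2\le2L\,W_2(\rho,\pi)+L\sqrt{2d/\lambda},\qquad\|\nabla U(Z)\|_2\le L\,W_2(\rho,\pi)+\sqrt{LD}.
\end{equation}

\subsection{Comparison Between the Particle and Mean-Field Payoffs}

The next lemma is our substitute for strong monotonicity of $F$.

\begin{lemma}\label{Lem:Interaction}
Let $Z$ be square integrable and $\bar Z\sim\pi$, with any joint law. For every $\theta>0$,
\[
\E\langle F(Z),Z-\bar Z\rangle\ge\E[U(Z)-U(\bar Z)]-\Big(\frac\beta2+\theta\Big)\|Z-\bar Z\|_2^2-\frac{CL^2d}{\lambda\theta}.
\]
\end{lemma}

\begin{proof}
Write $Z=(\bx,\by)$ and $\bar Z=(\bar\bx,\bar\by)$. The Hessians of $\bV(\cdot,\by)$ and $-\bV(\bx,\cdot)$ are at least $-\beta I$. Adding the two tangent inequalities at $Z$ gives
\[
\langle F(Z),Z-\bar Z\rangle\ge\bV(\bx,\bar\by)-\bV(\bar\bx,\by)-\tfrac\beta2|Z-\bar Z|^2.
\]
Define the random functions
\[
f(x)=\frac1N\sum_jV(x,\bar y^j)-U^X(x),\qquad g(y)=-\frac1N\sum_jV(\bar x^j,y)-U^Y(y).
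\]
Adding and subtracting $\bV(\bar\bx,\bar\by)$,
\[
\bV(\bx,\bar\by)-\bV(\bar\bx,\by)=U(Z)-U(\bar Z)+\sum_i[f(x^i)-f(\bar x^i)]+\sum_i[g(y^i)-g(\bar y^i)].
\]
The point $x^i$ may depend on $f$, but $\bar x^i$ is independent of $f$. The same is true of $y^i$, $\bar y^i$, and $g$. By symmetry it suffices to show that for each fixed $a\in\R^d$,
\begin{equation}\label{Eq:Offset}
\E\sup_{x\in\R^d}\big\{|f(x)-f(a)|-\theta|x-a|^2\big\}\le\frac{Cs^2}\theta,\qquad s:=L\sqrt{\frac d{\lambda N}}.
\end{equation}

\textbf{(1) Increments.} The function $y\mapsto V(x,y)-V(x',y)$ is $L|x-x'|$-Lipschitz, and $f(x)-f(x')$ is its centered empirical mean. In case (T), sub-Gaussian concentration gives, for $p\ge2$,
\[
\|f(x)-f(x')\|_p\le CL|x-x'|\,\lambda^{-1/2}\sqrt{p/N}.
\]
In case (P), Bernstein's inequality for sub-exponential variables gives the same bound with $\sqrt{p/N}+p/N$ in place of $\sqrt{p/N}$, and $N\ge d$. In both cases, for all integers $j\ge1$,
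\[
\|f(x)-f(x')\|_{3dj}\le Cj\,s\,|x-x'|.
\]

\textbf{(2) Supremum over a ball.} We use chaining \citep{Dud67}. Let $S_r=\sup_{|x-a|\le r}|f(x)-f(a)|$. Let $\mathcal A_0=\{a\}$, and for $j\ge1$ let $\mathcal A_j$ be an $r2^{-j}$-net of this ball with at most $(1+2^{j+1})^d\le2^{3dj}$ points. Link each point of $\mathcal A_j$ to a nearest point of $\mathcal A_{j-1}$. Let $\Delta_j$ be the largest absolute increment of $f$ along these links. Bounding a maximum of powers by their sum,
\[
\|\Delta_j\|_3\le\|\Delta_j\|_{3dj}\le|\mathcal A_j|^{1/(3dj)}\,Cjs\,r2^{1-j}\le Cj2^{-j}sr.
\]
Since $f$ is continuous, $S_r\le\sum_j\Delta_j$. Hence $\|S_r\|_3\le Csr$.

\textbf{(3) Supremum over $\R^d$.} Let $r_j=2^js/\theta$. The supremum in~\eqref{Eq:Offset} is at most $S_{r_0}+\sum_{j\ge0}(S_{r_{j+1}}-\theta r_j^2)_+$. Since $(u-v)_+\le u^3/v^2$ for $u\ge0$ and $v>0$, its expectation is at most
\[
Csr_0+C\sum_{j\ge0}\frac{s^3}{\theta^2r_j}\le\frac{Cs^2}\theta.\qedhere
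\]
\end{proof}

\subsection{Bounds in One Step of the Algorithm}

We abbreviate
\begin{gather*}
\sW_k=W_2(\rho_k,\pi),\qquad\sK_k=\KL(\rho_k\,\|\,\pi),\qquad\sI_k=\FI(\rho_k\,\|\,\pi),\\
Q_k=L^2\sW_k^2+L^2d/\lambda+\eta L^2D.
\end{gather*}
We assume $\sW_0,\sK_0<\infty$. For $k\ge1$, the law $\rho_k$ is a Gaussian convolution with a finite second moment. So it has a smooth positive density, and $H(\rho_k)$, $\sK_k$, $\sI_k$ are finite. For $0\le t\le\eta$, let $\rho_{k,t}$ be the law of
\begin{equation}\label{Eq:Interp}
Z_t=Z_0-tF(Z_0)+\sqrt2B_t,\qquad Z_0\sim\rho_k.
\end{equation}
Thus $\rho_{k,\eta}=\rho_{k+1}$. If $\eta L\le1$, then~\eqref{Eq:Fields} and $\|Z_t-Z_0\|_2\le\eta\|F(Z_0)\|_2+\sqrt{2\eta D}$ give
\begin{equation}\label{Eq:Local}
\|\Xi(Z_0)\|_2+L\|Z_t-Z_0\|_2+L\|B_t\|_2\le C\sqrt{Q_k}.
\end{equation}

\begin{lemma}\label{Lem:Step}
If $\eta L\le1$, then for all $k\ge0$ and $0\le t\le\eta$:
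\begin{align}
W_2(\rho_{k,t},\pi)&\le\sW_k+C\eta\sqrt{Q_k},\label{Eq:StepW}\\
\sK_{k+1}&\le\KL(\rho_{k,t}\,\|\,\pi)+C\eta Q_k,\label{Eq:StepK}\\
\sK_{k+1}+\tfrac\eta2\sI_{k+1}&\le\sK_k+C\eta Q_k.\label{Eq:StepI}
\end{align}
\end{lemma}

\begin{proof}
Let $d\bar Z_s=-\nabla U(\bar Z_s)ds+\sqrt2dB_s$, where $\bar Z_0\sim\pi$ is optimally coupled with $Z_0$. This process is stationary and reversible, and $\|\bar Z_s-\bar Z_0\|_2\le s\sqrt{LD}+\sqrt{2sD}$. The time derivative of $Z_s-\bar Z_s$ has norm
\[
\|F(Z_0)-\nabla U(\bar Z_s)\|_2\le\|\Xi(Z_0)\|_2+L\sW_k+L\|\bar Z_s-\bar Z_0\|_2\le C\sqrt{Q_k}.
\]
This proves~\eqref{Eq:StepW}.

Let $\mathbb P_t$ and $\mathbb Q_t$ be the path laws of $Z$ and $\bar Z$ on $[t,\eta]$. The Girsanov entropy bound for an adapted square-integrable change of drift (see, e.g., \citealp{Leh13}) and~\eqref{Eq:Local} give
\begin{equation}\label{Eq:Girsanov}
\KL(\mathbb P_t\,\|\,\mathbb Q_t)\le\KL(\rho_{k,t}\,\|\,\pi)+\frac14\int_t^\eta\|F(Z_0)-\nabla U(Z_s)\|_2^2\,ds\le\KL(\rho_{k,t}\,\|\,\pi)+C\eta Q_k.
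\end{equation}
Data processing gives~\eqref{Eq:StepK}.

For~\eqref{Eq:StepI} we take $t=0$ and read the path backward, in the spirit of \citet{Fol85}. Consider the path functional $R=Z_0-Z_\eta+\int_0^\eta\nabla U(Z_s)ds$. By reversibility, under $\mathbb Q_0$ it has law $\N(0,2\eta I)$ and is independent of the endpoint. A distribution with mean $v$ has KL divergence at least $|v|^2/(4\eta)$ from $\N(0,2\eta I)$. So data processing and the chain rule, applied to $(Z_\eta,R)$, give
\[
\KL(\mathbb P_0\,\|\,\mathbb Q_0)\ge\sK_{k+1}+\frac1{4\eta}\big\|\E[R\mid Z_\eta]\big\|_2^2,
\]
where the expectations are under $\mathbb P_0$. Differentiating the Gaussian convolution shows that $\E[\sqrt2B_\eta\mid Z_\eta]=-2\eta\nabla\log\rho_{k+1}(Z_\eta)$. Therefore
\[
\E[R\mid Z_\eta]=2\eta\nabla\log\frac{\rho_{k+1}}\pi(Z_\eta)+\E\Big[\int_0^\eta\big(F(Z_0)+\nabla U(Z_s)-2\nabla U(Z_\eta)\big)ds\,\Big|\,Z_\eta\Big].
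\]
The last term has norm at most $C\eta\sqrt{Q_k}$ by~\eqref{Eq:Local}. Using $|u+v|^2\ge\frac12|u|^2-|v|^2$, we get $\|\E[R\mid Z_\eta]\|_2^2\ge2\eta^2\sI_{k+1}-C\eta^2Q_k$. Combining this with~\eqref{Eq:Girsanov} proves~\eqref{Eq:StepI}.
\end{proof}

\subsection{Evolution Variational Inequality Along One Step}

\begin{lemma}\label{Lem:EVI}
Let $k\ge1$ and $\eta L\le\frac12$, and let $\sigma\in\cP(\R^D)$ have finite entropy. Then $w(t)=W_2(\rho_{k,t},\sigma)$ is absolutely continuous on $[0,\eta]$. For almost every $t$, with $T$ the optimal transport map from $\rho_{k,t}$ to $\sigma$,
\[
\frac12\frac d{dt}w(t)^2\le H(\rho_{k,t})-H(\sigma)-\E\langle F(Z_t),Z_t-T(Z_t)\rangle+C\eta L\sqrt{\sI_k+Q_k}\;w(t)+\eta^2L^2D.
\]
\end{lemma}

\begin{proof}
\textbf{(1) Derivative of the distance.} In this proof we use the representation $Z_t=Z_0-tF(Z_0)+\sqrt{2t}\,\zeta$ with a single Gaussian vector $\zeta$. This does not change the law of $(Z_0,Z_t)$. The bound $|w(t)-w(t')|\le\|Z_t-Z_{t'}\|_2$ shows that $w$ is absolutely continuous.

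Fix $t\in(0,\eta)$ at which $w$ is differentiable, and let $\xi=\sqrt{2t}\,\zeta$. The function $t'\mapsto\E|Z_{t'}-T(Z_t)|^2$ lies above $w(t')^2$ and touches it at $t'=t$. Hence
\begin{equation}\label{Eq:Deriv}
\frac12\frac d{dt}w(t)^2=\E\Big\langle Z_t-T(Z_t),\,-F(Z_0)+\frac\xi{2t}\Big\rangle.
\end{equation}

\textbf{(2) Integration by parts.} Write $a=Z_0$, $b=Z_t$, and $\delta=b-a$, so that $\xi=\delta+tF(a)$. The pair $(a,b)$ has the positive $C^1$ density $q\propto\rho_k(a)e^{-|\xi|^2/(4t)}$. For $s\in[0,1)$ let $\ell_s=a+s\delta$. In the coordinates $(\ell_s,\delta)$ we have $\nabla_\delta=(1-s)\nabla_b-s\nabla_a$, and so
\[
g_s:=-2t\,\nabla_\delta\log q=\xi+2ts\,\nabla\log\rho_k(a)-ts\,J(a)^\top\xi.
\]
Let $G$ be a bounded measurable matrix field and let $v\in C_c^1(\R^D;\R^D)$. We integrate by parts in $\delta$ with $\ell_s$ fixed. There is no boundary term, because $v(b)=v(\ell_s+(1-s)\delta)$ has compact support in $\delta$. No derivative falls on $G$, and we obtain
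\begin{equation}\label{Eq:IBP}
\E\langle v(b),G(\ell_s)g_s\rangle=2t(1-s)\,\E\langle G(\ell_s),\nabla v(b)\rangle_\HS.
\end{equation}

\textbf{(3) Decomposition of the velocity.} Join $a$ to $b$ by the curve
\[
m_s=\ell_s+ts(1-s)\nabla U(\ell_s),\qquad0\le s\le1.
\]
The point $m_s$ is a function of $\ell_s$, and the correction is chosen to cancel the terms of size $t\nabla U$. Indeed, let $r=\nabla\log(\rho_k/\pi)(a)$. From $\delta=\xi-tF(a)$ and the formula for $g_s$,
\[
\delta=g_s-t(1-2s)\nabla U(a)+ts\,J(a)^\top\xi-t\,\Xi(a)-2ts\,r.
\]
Therefore $\partial_sm_s=g_s+te_s$, where
\[
e_s=(1-2s)\big(\nabla U(\ell_s)-\nabla U(a)\big)+s(1-s)\nabla^2U(\ell_s)\,\delta+s\,J(a)^\top\xi-\Xi(a)-2s\,r.
\]
By~\eqref{Eq:Local}, $\|e_s\|_2\le C\sqrt{\sI_k+Q_k}$. Since $F(b)-F(a)=\int_0^1J(m_s)\,\partial_sm_s\,ds$, we have
\begin{equation}\label{Eq:Velocity}
-F(a)+\frac\xi{2t}=-F(b)+\Gamma+e,
\end{equation}
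where
\[
\Gamma=\frac\xi{2t}+\int_0^1J(m_s)g_s\,ds,\qquad e=t\int_0^1J(m_s)e_s\,ds.
\]
Here $\Gamma$ is square integrable and $\|e\|_2\le C\eta L\sqrt{\sI_k+Q_k}$. Apply Gaussian integration by parts to the first term of $\Gamma$, and~\eqref{Eq:IBP} to the second. For all $v\in C_c^1$ this gives
\begin{equation}\label{Eq:Stein}
\E\langle v(b),\Gamma\rangle=\E\langle I+M,\nabla v(b)\rangle_\HS,\qquad M=2t\int_0^1(1-s)J(m_s)\,ds.
\end{equation}
We have $\|M\|_\op\le\eta L\le\frac12$. So the random matrix $A=I+\frac12(M+M^\top)$ is positive definite.

\textbf{(4) Contribution of $\Gamma$.} We adapt the transport argument of \citet{CE02}, which corresponds to $A=I$. By Brenier's theorem, $T$ is the gradient of a convex function. This function is finite on $\R^D$ because $\rho_{k,t}>0$, so $T$ is locally bounded. Let $\nabla T\succeq0$ denote its Alexandrov derivative, which is dominated by its distributional derivative.

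Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to $1$ near the origin. Apply~\eqref{Eq:Stein} to $v=\chi_R\cdot(T*\psi)$, where $\psi\ge0$ is a mollifier. The matrix $\nabla(T*\psi)$ is symmetric and dominates $(\nabla T)*\psi$. Shrinking the mollifier and using Fatou's lemma,
\[
\E[\chi_R(b)\langle T(b),\Gamma\rangle]\ge\E[\chi_R(b)\,\Tr(A\nabla T(b))]-O(1/R)\,\E|T(b)|.
\]
Letting $R\to\infty$ gives $\E\langle T(b),\Gamma\rangle\ge\E\Tr(A\nabla T(b))$. The choice $v(z)=\chi_R(z)z$ gives $\E\langle b,\Gamma\rangle=\E\Tr A$ in the same limit.

By \citet{McC97}, $\det\nabla T(b)=\rho_{k,t}(b)/\sigma(T(b))\in(0,\infty)$ almost surely. Also $\Tr(AS)\ge D+\log\det A+\log\det S$ for every $S\succ0$. Thus
\[
\E\langle b-T(b),\Gamma\rangle\le\E[\Tr A-D-\log\det A]+H(\rho_{k,t})-H(\sigma).
\]
The expectation on the right is at most $\eta^2L^2D$, because $u-\log(1+u)\le u^2$ for $|u|\le\frac12$. To finish, substitute~\eqref{Eq:Velocity} into~\eqref{Eq:Deriv} and use $\E\langle b-T(b),e\rangle\le\|e\|_2\,w(t)$.
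\end{proof}

\section{Proofs for the Finite-Particle Algorithm}

\subsection{One-Step Recurrence}

For $k\ge1$ and $\theta>0$ define
\[
\Phi_k=\sW_k^2+\omega\eta\,\sK_k+\frac\omega4\eta^2\,\sI_k,\qquad\cB_\theta=\frac{L^2d}{\lambda\theta}+\eta^2L^2D.
\]

\begin{lemma}\label{Lem:Rec}
There is $c_0\in(0,\frac14]$ such that if $\eta\theta\le1$ and $\eta L^2\le c_0\theta$, then for all $k\ge1$,
\begin{equation}\label{Eq:Rec}
\Phi_{k+1}+2\omega\eta\,\sK_{k+1}+\frac\omega4\eta^2\,\sI_{k+1}\le(1+9\theta\eta)\Phi_k+C\eta\,\cB_\theta.
\end{equation}
Moreover, $\Phi_1\le C(\sW_0^2+\eta\sK_0+\eta\cB_\theta)$.
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $c_0$. The hypotheses imply $\eta L\le\frac12$ and
\begin{equation}\label{Eq:Q}
\eta Q_k\le c_0\theta\,\sW_k^2+\cB_\theta\qquad(k\ge0).
\end{equation}
The bound on $\Phi_1$ follows from~\eqref{Eq:StepW}, \eqref{Eq:StepI}, and~\eqref{Eq:Q} with $k=0$.

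Let $k\ge1$ and $u(t)=W_2(\rho_{k,t},\pi)^2$. Apply Lemma~\ref{Lem:EVI} with $\sigma=\pi$, and Lemma~\ref{Lem:Interaction} to the pair $(Z_t,T(Z_t))$. Note that $\KL(\rho\,\|\,\pi)=\E_\rho U-\E_\pi U-H(\rho)+H(\pi)$. With Young's inequality, we get
\[
\frac12u'\le-\KL(\rho_{k,t}\,\|\,\pi)+\Big(\frac\beta2+2\theta\Big)u+\frac{C\eta^2L^2}\theta(\sI_k+Q_k)+C\cB_\theta.
\]
We have $\frac\beta2u\le(1-\omega)\KL(\rho_{k,t}\,\|\,\pi)$. In case (T) this is $\lambda$-TI for $\pi$, and in case (P) both sides vanish. Take $c_0$ small enough that $C\eta L^2/\theta\le\omega/8$. Then~\eqref{Eq:StepW}, \eqref{Eq:StepK}, and $\eta\theta\le1$ give
\[
\frac12u'\le-\omega\sK_{k+1}+4\theta\,\sW_k^2+\frac\omega8\eta\,\sI_k+C\eta Q_k+C\cB_\theta.
\]
Integrating over $[0,\eta]$,
\[
\sW_{k+1}^2+2\omega\eta\,\sK_{k+1}\le(1+8\theta\eta)\sW_k^2+\frac\omega4\eta^2\,\sI_k+C\eta^2Q_k+C\eta\cB_\theta.
\]
Add $\omega\eta$ times~\eqref{Eq:StepI}. The left side becomes that of~\eqref{Eq:Rec}, and the right side becomes $\Phi_k+8\theta\eta\sW_k^2+C\eta^2Q_k+C\eta\cB_\theta$. Now~\eqref{Eq:Q} gives~\eqref{Eq:Rec} once $Cc_0\le1$.
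\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Alg} (Biased Convergence of the Algorithm)}\label{Sec:AlgProof}

\begin{proof}
\textbf{Parts (1) and (2).} Take $\theta=\omega\lambda/100$. If $c$ is small, then Lemma~\ref{Lem:Rec} applies, and $\cB_\theta\le C\cB$. Let $h=\omega\lambda\eta=(\lambda-\beta)\eta\le1$. By $\lambda$-TI, $\frac12\omega\eta\sK_{k+1}\ge\frac h4\sW_{k+1}^2$, and so
\[
\omega\eta\,\sK_{k+1}+\frac\omega4\eta^2\,\sI_{k+1}\ge\frac h4\Phi_{k+1}.
\]
Insert this in~\eqref{Eq:Rec} and divide by $1+h/4$. Since $(1+0.09h)/(1+h/4)\le1-h/8$,
\begin{equation}\label{Eq:Contract}
\Phi_{k+1}+\frac45\omega\eta\,\sK_{k+1}\le\Big(1-\frac h8\Big)\Phi_k+C\eta\cB.
\end{equation}
By $\lambda$-TI and $\lambda\eta\le1$, we also have $\lambda\Phi_1\le C\cE_0$. Iterating~\eqref{Eq:Contract} gives
\begin{equation}\label{Eq:Phi}
\lambda\Phi_k\le C\cE_k\qquad(k\ge1),
\end{equation}
which proves part (1). Summing~\eqref{Eq:Contract} over $m$ steps gives $\eta\sum_{j=k+1}^{k+m}\sK_j\le C\Phi_k+Cm\eta\cB$, which proves part (2).

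\medskip\noindent
\textbf{Part (3).} We adapt the suffix-averaging argument that \citet{SZ13} introduced for stochastic gradient descent. By~\eqref{Eq:StepI} and~\eqref{Eq:Q}, $\sK_1\le C\cE_0$, which settles $k=1$. For $k\ge2$ define
\[
n=\min\{k-1,\lceil1/(\eta L)\rceil\},\qquad P=\kappa\,\cE_k,\qquad A_m=\frac1m\sum_{j=k-m+1}^k\sK_j.
\]
Since $n\eta L\le2$, we have $\cE_j\le C\cE_k$ for $k-n\le j\le k$. For these $j$, \eqref{Eq:Phi} gives $L\Phi_j\le CP$. Also $\kappa d\le P$ and $\eta^2L^2D\le2P$. With~\eqref{Eq:Fields} and~\eqref{Eq:StepW}, it follows that
\begin{gather}
\eta Q_j\le C\eta LP+\eta^2L^2D,\label{Eq:WinQ}\\
\eta^2L^2(\sI_j+Q_j)+L^2W_2(\rho_{j,t},\pi)^2+\E_{\rho_{j,t}}|\Xi|^2\le CLP.\label{Eq:Win}
\end{gather}

Fix $1\le m\le n$ and put $i=k-m\ge1$. Apply Lemma~\ref{Lem:EVI} with $\sigma=\rho_i$ on each of the steps $j=i,\dots,k-1$, and write $w=W_2(\rho_{j,t},\rho_i)$. By smoothness of $U$,
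\[
\E\langle F(Z_t),Z_t-T(Z_t)\rangle\ge\E_{\rho_{j,t}}U-\E_{\rho_i}U-\tfrac L2w^2-\|\Xi(Z_t)\|_2\,w.
\]
The triangle inequality and~\eqref{Eq:Win} give $Lw\le C\sqrt{LP}$. Hence
\begin{equation}\label{Eq:Compare}
\frac12\frac d{dt}w^2\le\sK_i-\KL(\rho_{j,t}\,\|\,\pi)+C\sqrt{LP}\,w+\eta^2L^2D.
\end{equation}
The distance $w$ starts at $0$. Let $\bar w$ be its maximum over these $m$ steps. Dropping the negative term in~\eqref{Eq:Compare} and integrating gives $\frac12\bar w^2\le m\eta(\sK_i+2P+C\sqrt{LP}\,\bar w)$. Since $m\eta L\le2$, this implies $\bar w^2\le Cm\eta(\sK_i+P)$.

Now integrate~\eqref{Eq:Compare} over all $m$ steps, keeping the negative term. The integral of the left side is nonnegative. Using~\eqref{Eq:StepK}, \eqref{Eq:WinQ}, and the bound on $\bar w$, we obtain
\begin{equation}\label{Eq:Suffix}
A_m\le\sK_{k-m}+C\sqrt{m\eta L}\,(\sK_{k-m}+P)+C\eta^2L^2D.
\end{equation}
We have $A_m-A_{m+1}=(A_m-\sK_{k-m})/(m+1)$. If this is positive, then $\sK_{k-m}\le A_{m+1}$. So in every case~\eqref{Eq:Suffix} gives
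\[
A_m+P\le\Big(1+C\sqrt{\eta L/m}\Big)(A_{m+1}+P)+\frac{C\eta^2L^2D}m.
\]
The product of the factors $1+C\sqrt{\eta L/m}$ over $m<n$ is at most $e^{C\sqrt{n\eta L}}\le C$. Therefore
\[
\sK_k=A_1\le C\Big(A_n+P+\eta^2L^2D\log\frac1{\eta L}\Big).
\]
It remains to check that $A_n\le CP$. If $n=\lceil1/(\eta L)\rceil$, this follows from part (2). Otherwise $n=k-1$ and $\sK_1\le C\cE_0\le CP$, so it follows from~\eqref{Eq:Suffix} with $m=n$.

\medskip\noindent
\textbf{Part (4).} Here $F$ is $\lambda$-strongly monotone and $L$-Lipschitz. The squared Lipschitz constant of $z\mapsto z-\eta F(z)$ is thus at most $1-2\lambda\eta+\eta^2L^2\le e^{-\lambda\eta}$. Synchronous coupling, part (1), and $\lambda$-TI give, for every $j>k$,
\[
W_2(\rho_k,\rho_j)\le e^{-\lambda\eta k/2}\,W_2(\rho_0,\rho_{j-k})\le Ce^{-\lambda\eta k/2}\sqrt{\cE_0/\lambda}.
\]
Since $\pi$ is log-concave, the HWI inequality \citep[Chapter~20]{Vil09} gives
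\[
\sK_k\le\sK_j+\sqrt{\sI_k}\;W_2(\rho_k,\rho_j).
\]
By~\eqref{Eq:Phi}, $\sI_k\le C\cE_0/(\lambda\eta^2)$. By part (2), $\liminf_{j\to\infty}\sK_j\le C\cB$. Taking the lower limit in $j$ proves part (4).
\end{proof}

\subsection{Proof of Corollary~\ref{Cor:Complexity} (Iteration Complexity)}\label{Sec:ComplexityProof}

\begin{proof}
The choice of parameters gives $\cB/N\le(C_1^{-1}+c_1^2)\eps$. We fix $c_1$ small and $C_1$ large, so that Theorem~\ref{Thm:Alg} applies and $\cB/N$ is a sufficiently small multiple of $\eps$. Note that $1/(\lambda\eta)\le\cT/c_1$ and $\sK_0=N\,\KL(\gamma\,\|\,\bar\nu)$. Part (1) then follows from Theorem~\ref{Thm:Alg}(2) with $m=k$, the bound~\eqref{Eq:Avg}, and convexity of KL divergence.

For part (2) we first bound the initial error, using~\eqref{Eq:Fields} with $N=1$. Strong monotonicity gives $\lambda\|\bar Z-z^*\|_2\le\|F(\bar Z)\|_2\le CL\sqrt{d/\lambda}$ for $\bar Z\sim\bar\nu$. Hence $W_2(\gamma,\bar\nu)\le C\kappa\sqrt{d/\lambda}$, and
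\[
\sqrt{\FI(\gamma\,\|\,\bar\nu)}\le2\sqrt{2Ld}+L\,W_2(\gamma,\bar\nu)\le C\kappa^2\sqrt{\lambda d}.
\]
The log-Sobolev inequality gives $\KL(\gamma\,\|\,\bar\nu)\le C\kappa^4d$. By Theorem~\ref{Thm:Alg}(4) and~\eqref{Eq:Avg},
\[
\KL(\rho_k^\avg\,\|\,\bar\nu)\le C\cT\kappa^4d\;e^{-c_1k/(2\cT)}+\eps/2.
\]
Since $\cT\le2\kappa^2d/\eps$, the right side is at most $\eps$ when $k\ge C\cT\log(2\kappa d/\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Lower} (Lower Bound)}\label{Sec:LowerProof}

\begin{proof}
We combine two familiar examples: a rotation, which limits the speed of gradient descent-ascent, and a Gaussian target, which exhibits the bias of the Langevin algorithm. Let
\[
V(x,y)=\frac\lambda2(x_1^2-y_1^2)+\sqrt{L^2-\lambda^2}\;x_1y_1+\frac L2\sum_{l=2}^d(x_l^2-y_l^2).
\]
This function is $L$-smooth and $\lambda$-strongly convex-strongly concave, with $z^*=0$. Under $\bar\nu$ the coordinates are independent centered Gaussians. The variance is $1/\lambda$ for $x_1,y_1$ and $1/L$ for the others. Take $\gamma=\N(z_0,I/L)$, where $z_0$ lies in the $(x_1,y_1)$-plane and $|z_0|^2=\kappa^2d/\lambda$. Suppose $\KL(\rho_k^\avg\,\|\,\bar\nu)\le\eps$. Put $h=\eta L$ and $\Lambda=\log(\kappa^2d/(2\eps))>1$.

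\textbf{(1) The first coordinate.} All particle pairs have the same mean. Each step multiplies its squared norm by $q=1-2\lambda\eta+\eta^2L^2$. The $(x_1,y_1)$-marginal therefore has KL divergence at least $\frac\lambda2q^k|z_0|^2$, so $q^k\le e^{-\Lambda}$. This forces $q<1$, that is, $h<2/\kappa\le2/3$. Then $2\lambda\eta\le4/9$ and $q\ge1-2\lambda\eta\ge e^{-4\lambda\eta}$. Hence
\begin{equation}\label{Eq:LowerK}
k\ge\frac{\kappa\Lambda}{4h},\qquad\text{and in particular}\qquad kh\ge\frac34.
\end{equation}

\textbf{(2) The other coordinates.} These $2(d-1)$ coordinates remain independent centered Gaussians. Write their variance as $(1+u_k)/L$. Then $u_0=0$ and $u_{k+1}=(1-h)^2u_k+h^2$. By~\eqref{Eq:LowerK},
\[
u_k=\frac h{2-h}\big(1-(1-h)^{2k}\big)\in\Big[\frac h3,\frac12\Big].
\]
Their KL divergence is $(d-1)(u_k-\log(1+u_k))\ge(d-1)u_k^2/4\ge dh^2/72$. So $h\le9\sqrt{\eps/d}$.

The two bounds on $h$ give $11/h\ge\kappa+\sqrt{d/\eps}$. Substituting this in~\eqref{Eq:LowerK} proves the theorem.
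\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Weak} (General Convex-Concave Games)}\label{Sec:WeakProof}

\begin{proof}
We may assume the right side is finite. We are in case (P), so $\omega=1$. Take $c_2=\sqrt{c_0}$ and $\theta=1/(k\eta)$. Then $\eta\theta=1/k$ and $\eta L^2=c_0\theta$, so Lemma~\ref{Lem:Rec} applies. Since $(1+9/k)^k\le e^9$, it gives $\Phi_j\le C(\Phi_1+k\eta\cB_\theta)$ for $1\le j\le k$. Sum~\eqref{Eq:Rec} over $j=1,\dots,k-1$ and use $\eta\sK_1\le\Phi_1$ to get
\[
\frac1k\sum_{j=1}^k\sK_j\le C\Big(\frac{\Phi_1}{k\eta}+\cB_\theta\Big)\le C\Big(\frac{L\sW_0^2}{\sqrt k}+\frac{\sK_0}k+\frac{Ld\sqrt k}\lambda+\frac{dN}k\Big).
\]
We have $\sW_0^2\le N\,W_2(\gamma,\bar\nu)^2$, $\sK_0=N\,\KL(\gamma\,\|\,\bar\nu)$, and $L/\lambda\le N/k$. Divide by $N$, and apply~\eqref{Eq:Avg} and convexity of KL divergence.
\end{proof}

\section{Proofs for the Dynamics and the Duality Gap}

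\subsection{Proof of Theorem~\ref{Thm:Dyn} (Convergence of the Dynamics)}\label{Sec:DynProof}

\begin{proof}
We may assume that $t>0$ and that the initial KL divergence is finite. By TI the initial second moment is then finite. Run the algorithm from $\rho_0=\mu_0$ with $\eta=t/k$, and let $k\to\infty$. Since $F$ is Lipschitz, the Euler scheme converges, so $\rho_k\to\mu_t$ weakly. Theorem~\ref{Thm:Alg}(3) and lower semicontinuity of KL divergence give the first claim.

Next take $\mu_0=\bar\mu_0^{\otimes N}$. The pairs $(X^i_t,Y^i_t)$ form a McKean--Vlasov particle system with the Lipschitz kernel $((x,y),(x',y'))\mapsto(-\nabla_xV(x,y'),\nabla_yV(x',y))$. For such systems, at each fixed $t$, the law of one pair converges weakly to $\bar\mu_t$ as $N\to\infty$ \citep{Mel96}. Divide the first claim by $N$, and apply~\eqref{Eq:Avg} to $\mu_t$. Lower semicontinuity gives the second claim.
\end{proof}

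\subsection{Proof of Lemma~\ref{Lem:DG} (Bound on the Duality Gap)}\label{Sec:DGProof}

\begin{proof}
Let $\phi(x)=\int V(x,y)\,(\rho^Y-\bar\nu^Y)(dy)$, which is $L\,W_2(\rho^Y,\bar\nu^Y)$-Lipschitz. The best response to $\rho^Y$ is $\hat\nu^X\propto e^{-\phi}\bar\nu^X$. By sub-Gaussian concentration for $\bar\nu^X$ and TI for $\bar\nu^Y$,
\begin{align*}
\KL(\rho^X\,\|\,\hat\nu^X)&=\KL(\rho^X\,\|\,\bar\nu^X)+\E_{\rho^X}\phi+\log\E_{\bar\nu^X}e^{-\phi}\\
&\le\KL(\rho^X\,\|\,\bar\nu^X)+\iint V\,d(\rho^X-\bar\nu^X)\,d(\rho^Y-\bar\nu^Y)+\kappa^2\,\KL(\rho^Y\,\|\,\bar\nu^Y).
\end{align*}
The best response $\hat\nu^Y$ to $\rho^X$ satisfies the symmetric bound, in which the double integral has the opposite sign. By the Gibbs variational principle, $\DG(\rho^X,\rho^Y)=\KL(\rho^X\,\|\,\hat\nu^X)+\KL(\rho^Y\,\|\,\hat\nu^Y)$; see \citet{CMWW25}. Add the two bounds and use $\KL(\rho^X\,\|\,\bar\nu^X)+\KL(\rho^Y\,\|\,\bar\nu^Y)\le\KL(\rho\,\|\,\bar\nu)$.
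\end{proof}

\end{document}
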